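\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts,times,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
Worst-Case Event Counts of Distributed Dynamic Event-Triggered Control for Multi-Agent Systems
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We determine how many events the dynamic triggering law of Yi, Liu, Dimarogonas and Johansson can generate when its threshold uses the neighbors' current states with a positive coefficient. Exponential convergence allows $O(1/s)$ broadcasts that change the transmitted value by more than $s$. We prove that on every connected undirected graph there are only $O(s^{-\gamma})$ of them, for each $\gamma>1/2$. For every admissible choice of parameters common to all agents, the worst-case exponent is exactly $1/2$ over weighted undirected graphs and exactly $1$ over strongly connected weight-balanced digraphs. The undirected examples are fixed networks of 48 agents in which an initial state of norm at most one, chosen depending on $T$, produces exponentially many events in $[T,T+1]$. Hence the absence of Zeno behavior cannot be improved, in general, to a minimum inter-event time that is uniform on bounded sets of initial states. Moreover, on a suitable network the worst-case number of events needed to reach accuracy $\varepsilon$ exceeds any prescribed power of $1/\varepsilon$.
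\end{abstract}

\section{INTRODUCTION}

In the average consensus problem, agents exchange their states over a graph in order to agree on the mean of their initial values \cite{olfati}. Event-triggered control \cite{tabuada} replaces the continuous exchange by broadcasts that are made when a local error reaches a threshold. The threshold may depend on the local disagreement \cite{dimarogonas} or on time \cite{seyboth}; see \cite{survey} for a survey. A threshold that depends on the current disagreement can vanish while the agent is moving, and this is a known cause of Zeno behavior \cite{sun}.

Building on Girard's internal dynamic variable \cite{girard}, Yi, Liu, Dimarogonas and Johansson \cite{yi17,yi19} gave two distributed laws for this problem. In their \emph{continuous approach} the threshold is computed from the neighbors' current states. In their \emph{discontinuous approach} it is computed from the last broadcast states. They proved the same two properties for both laws, namely exponential convergence and absence of Zeno behavior, without any condition linking the parameters to the graph.

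Absence of Zeno behavior says little about the amount of communication \cite{borgers,survey}. The lower bound on the inter-event times in \cite{yi17} decays exponentially, so it permits exponentially many events. Later works obtained positive minimum inter-event times for dynamic laws driven by sampled neighbor information \cite{berneburg,zhan,liu}, and the comparison argument of \cite{liu} applies to the discontinuous approach. That argument bounds the speed of an agent by the quantity that charges its internal variable. No such bound holds in the continuous approach. For this approach we know of no improvement on the estimate in \cite{yi17}, and of no example that rules one out.

Our contributions concern the continuous approach with positive relative coefficients $\sigma_i$. Call the jump of the broadcast value the \emph{size} of an event.
\begin{itemize}
\item On every connected undirected graph there are at most $s^{-1/2-o(1)}$ events of size greater than $s$ (Theorem~\ref{thm:upper}). This is the square root of the bound given by exponential convergence, and it halves the exponential growth rate permitted by \cite{yi17}.
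\item For all admissible parameters common to the agents, weighted undirected graphs with 48 agents come arbitrarily close to the exponent $1/2$ (Theorem~\ref{thm:lower}). On these graphs the worst case over initial states in the unit ball is exponential in time. The discontinuous approach has linear growth on the same graphs if its internal variables are coupled to the states. Thus more accurate information about the neighbors can increase the number of broadcasts exponentially.
\item On weight-balanced digraphs, to which the results of \cite{yi17} extend, the exponent $1$ cannot be lowered. Here eight agents and a single trajectory suffice (Theorem~\ref{thm:directed}).
\end{itemize}

Section~\ref{sec:pre} recalls the laws and formulates the problem. Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:examples} the examples. Section~\ref{sec:conclusion} concludes the paper.

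\noindent{\bf Notations}: $\|\cdot\|$ is the Euclidean norm and ${\bf 1}_n$ is the vector of ones. We write $|\cdot|$ also for the cardinality of a set and the length of an interval. The positive constants $c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$, may change from line to line. They may depend on the graph and on fixed parameters, but not on time or on $s$.

\section{PRELIMINARIES}\label{sec:pre}

\subsection{Algebraic Graph Theory}

A graph on $n\ge2$ agents is given by weights $a_{ij}\ge0$ with $a_{ii}=0$. Agent $i$ listens to its neighbors $\mathcal N_i=\{j:a_{ij}>0\}$ and has degree $d_i=\sum_ja_{ij}$. The Laplacian $L$ has entries $L_{ii}=d_i$ and $L_{ij}=-a_{ij}$ for $i\ne j$. The graph is undirected if $a_{ij}=a_{ji}$ for all $i,j$, and weight-balanced if $\sum_ja_{ji}=d_i$ for all $i$. Every graph below is weight-balanced and strongly connected.

\subsection{Problem Formulation}

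The agents have scalar states and obey
\begin{align}\label{system}
\dot x(t)=u(t)=-L\hat x(t),
\end{align}
where $\hat x_i(t)=x_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$ and $t^i_1=0$. The average $\bar x$ of the states is constant. Put $e_i=\hat x_i-x_i$ and
\begin{align*}
q_i=\frac12\sum_ja_{ij}(x_j-x_i)^2,\qquad
\phi_i=d_ie_i^2-\frac{\sigma_i}{2}q_i.
\end{align*}
The continuous approach of \cite{yi17} is the law
\begin{equation}\label{law}
\begin{aligned}
\dot\eta_i&=-\beta_i\eta_i-\xi_i\phi_i,\\
t^i_{k+1}&=\inf\{t>t^i_k:\theta_i\phi_i(t)\ge\eta_i(t)\},
\end{aligned}
\end{equation}
where the test uses the error before the update. We call the parameters \emph{admissible} if
\begin{align*}
&\eta_i(0)>0,\quad\beta_i>0,\quad\xi_i\in[0,1],\\
&\sigma_i\in(0,1),\quad\theta_i>(1-\xi_i)/\beta_i.
\end{align*}
These are the conditions of \cite{yi17}, except that we exclude $\sigma_i=0$, for which the neighbors' states drop out of the law.

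\begin{remark}
In \cite{yi17} an agent waits as long as $\theta_i\phi_i\le\eta_i$. This differs from (\ref{law}) only if the two sides touch without crossing, and our results hold under either convention. The proofs use that $\theta_i\phi_i\le\eta_i$ at all times, with equality at events, and every event prescribed in Section~\ref{sec:examples} is a strict crossing.
\end{remark}

Let $V=\frac12\|x-\bar x{\bf 1}_n\|^2$ and $W=V+\sum_i\eta_i$.

\begin{lemma}[{\cite[Theorem 1 and its proof]{yi17}}]\label{lem:known}
For admissible parameters, (\ref{system})--(\ref{law}) has finitely many events in every bounded interval. There is $k_W>0$, independent of $x(0)$, with $W(t)\le W(0)e^{-k_Wt}$, and
\begin{align}\label{etalow}
\eta_i(t)\ge\eta_i(t')e^{-(\beta_i+\xi_i/\theta_i)(t-t')}>0,\quad t\ge t'.
\end{align}
\end{lemma}

The proof in \cite{yi17} is written for undirected graphs, and the weight-balanced case is asserted in its conclusion. Indeed, balance and Young's inequality give
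\begin{align*}
\dot V&=-\sum_iq_i+\sum_{i,j}a_{ij}e_j(x_i-x_j)\\
&\le-\frac12\sum_iq_i+\sum_id_ie_i^2,
\end{align*}
and strong connectivity gives $\sum_iq_i\ge cV$. The proof uses nothing else about the graph.

Since $d_ie_i^2\le\sigma_iq_i/2+\eta_i/\theta_i\le CW$, we also have
\begin{align}\label{decay}
|e_i(t)|+|u_i(t)|\le C\sqrt{W(0)}\,e^{-k_Wt/2}.
\end{align}

\begin{definition}
The \emph{size} of an event of agent $i$ at time $t>0$ is $|x_i(t)-\hat x_i(t^-)|$. Let $N(s)$ be the number of events, of all agents and at all times, with size greater than $s$. The \emph{event exponent} $\gamma^*$ of a graph with given parameters is the infimum of the $\gamma>0$ for which there is $C$ such that
\begin{align}\label{exponent}
N(s)\le C\Big(\frac{\sqrt{W(0)}}{s}\Big)^{\gamma}\quad\text{for all $x(0)$ and $s>0$}.
\end{align}
\end{definition}

The sizes of the events of agent $i$ sum to at most $\int_0^\infty|u_i|\,dt$, so (\ref{decay}) gives $\gamma^*\le1$. Our problem is to find the largest possible value of $\gamma^*$.

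\section{EVENT COUNTS OF DYNAMIC EVENT-TRIGGERED CONTROL}\label{sec:upper}

In this section the graph is undirected and connected. We first bound the number of events under (\ref{law}), and then recall the corresponding bound for the discontinuous approach.

\subsection{Continuous Approach}

At an event of agent $i$ we have $\phi_i>0$. Hence, if the event has size $s$ and occurs at time $t$,
\begin{align}\label{track}
|x_j(t)-x_i(t)|\le\kappa s,\qquad j\in\mathcal N_i,
\end{align}
where $\kappa=\max_{i}\max_{j\in\mathcal N_i}2\sqrt{d_i/(\sigma_ia_{ij})}$.

So an agent can make many small broadcasts only if all its neighbors travel with it. It can move quickly only if one of them has an outdated broadcast value. We will show that these two agents accelerate away from each other. At speed $v$ they can stay within distance $O(s)$ for a time of order $\sqrt{s/v}$, which allows about $\sqrt{v/s}$ events. The difficulty is that other agents may broadcast at every intermediate scale.

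Let
\begin{align*}
h=\min\Big\{1,\frac{1}{20\max_id_i}\Big\},\qquad\nu=\frac{h}{1+2\kappa}.
\end{align*}
For $v>0$, call an interval $P=[t',t'')$ \emph{$v$-quiet} if $|P|\le h$ and every event in its interior has size at most $\nu v$. Write $U_k=\max_P|u_k|$. On such an interval the variation of each velocity is controlled locally, however fast the other agents move.

\begin{lemma}\label{lem:speed}
If $P$ is $v$-quiet, then for all agents $k$ and all $t_1,t_2\in P$,
\begin{align*}
|u_k(t_2)-u_k(t_1)|\le(v+U_k)/10.
\end{align*}
In particular, if $|u_k|\le2v$ somewhere in $P$, then $U_k\le3v$. If $v<|u_k|\le2v$ somewhere in $P$, then $u_k$ has constant sign and $|u_k|\ge v/2$ on $P$.
\end{lemma}
{\bf Proof}: Let $t_1<t_2$ and $l\in\mathcal N_k\cup\{k\}$. Suppose that $l$ has events in $(t_1,t_2]$, the first at $t_a$ and the last at $t_b$. The jump at $t_a$ is at most $\nu v$. Since the graph is undirected, (\ref{track}) gives $|x_l-x_k|\le\kappa\nu v$ at $t_a$ and at $t_b$. Therefore
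\begin{align*}
|\hat x_l(t_2)-\hat x_l(t_1)|&\le\nu v+|x_l(t_b)-x_l(t_a)|\\
&\le(1+2\kappa)\nu v+hU_k=h(v+U_k).
\end{align*}
This also holds if $l$ has no such event. Summing with the weights $|L_{kl}|$ proves the inequality, and the last two claims follow from it. \hfill$\blacksquare$

\begin{lemma}\label{lem:burst}
Let $P$ be $v$-quiet, let $v<|u_i|\le2v$ somewhere in $P$, and let $0<s\le v$. Then agent $i$ has at most
\begin{align*}
C\sqrt{v/s}\,\ln^n(2v/s)
\end{align*}
events in $P$ with size in $(s,2s]$.
\end{lemma}
{\bf Proof}: (i) Let $\mathcal T$ be the set of times of these events. Its points are at least $s/(3v)$ apart, because $U_i\le3v$. Put $\ell=\sqrt{s/v}$, and let $\mathcal T'$ be a maximal subset of $\mathcal T$ whose points are at least $\ell$ apart. Then
\begin{align*}
|\mathcal T|\le(1+6v\ell/s)|\mathcal T'|\le7\sqrt{v/s}\,|\mathcal T'|.
\end{align*}
We may assume $\ell\le h$, as otherwise $|\mathcal T'|\le1$. Let $D=O(\ln(2v/s))$ be the number of dyadic intervals $(2^{m-1},2^m]$ that meet $[\ell,h]$. Let $K\ge20\kappa$ be an integer constant to be fixed below, and put $p=3(2K+2)D$. It suffices to show $|\mathcal T'|\le p^n$. Suppose this fails.

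(ii) We first separate active agents from silent ones. Take $p^n+1$ consecutive points of $\mathcal T'$. They bound $p^n$ gaps, which we take open on the left and closed on the right. Group consecutive gaps into a $p$-ary tree of intervals of depth $n$. Label each interval by the set of agents having an event in it. Every label contains $i$.

Starting at the root, move to a child with a strictly smaller label whenever there is one. At most $n-1$ moves are possible, so we stop at an interval whose $p$ children all have the same label $\mathcal A$. We obtain $t_0<\dots<t_p$ in $\mathcal T'$ such that each agent in $\mathcal A$ has an event in every $(t_{m-1},t_m]$, and no other agent has an event in $(t_0,t_p]$.

The blocks $[t_{3m},t_{3m+3}]$ have lengths in $[\ell,h]$. Hence, for some $\omega$, there are $2K+2$ blocks with lengths in $(\omega/2,\omega]$. The first and the last of these are at least $K\omega$ apart, and
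\begin{align}\label{omega}
\ell\le\omega\le h/K.
\end{align}
Let $G$ and $G'$ be the final parts $(t_{3m+2},t_{3m+3})$ of these two blocks.

(iii) We next show that active agents near $i$ follow $x_i$. Let $k\in\mathcal A$, $l\in\mathcal N_k$ and $t\in G\cup G'$. The last two events of $k$ up to time $t$ lie in the same block as $t$. So the last one has size at most $\omega U_k$, and at that event $|x_l-x_k|\le\kappa\omega U_k$. It follows that
\begin{equation}\label{follow}
\begin{aligned}
|\hat x_k(t)-x_k(t)|&\le\omega U_k,\\
|x_l(t)-x_k(t)|&\le\omega\big((1+\kappa)U_k+U_l\big).
\end{aligned}
\end{equation}
Take one such event of $k$ in each of the two blocks. Between them, the mean velocities $\bar u_k$ and $\bar u_l$ differ by at most $2\kappa U_k/K\le U_k/10$. Lemma~\ref{lem:speed} gives $0.9U_k-0.1v\le|\bar u_k|\le U_k$, and likewise for $l$. Hence
\begin{align*}
U_l\le2U_k+v,\qquad U_k\le2U_l+v.
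\end{align*}
The first inequality, with $k=i$, gives $U_l\le7v$ for all $l\in\mathcal N_i$. The second then gives $U_k\le15v$ for all $k\in\mathcal A$ adjacent to a neighbor of $i$. By (\ref{follow}), every $k\in\mathcal A$ within graph distance two of $i$ satisfies
\begin{align}\label{follow2}
|\hat x_k(t)-x_i(t)|\le C_1\omega v,\qquad t\in G\cup G',
\end{align}
where $C_1$ does not depend on $K$.

(iv) If $\mathcal N_i\subseteq\mathcal A$, then (\ref{omega}) and (\ref{follow2}) give $|u_i|\le2d_iC_1hv/K$ on $G$. For large $K$ this contradicts $|u_i|\ge v/2$. So there is $j\in\mathcal N_i\setminus\mathcal A$. Put $g=x_j-x_i$. On $G\cup G'$, by (\ref{follow2}),
\begin{align}\label{gdot}
\dot g=\sum_k(L_{ik}-L_{jk})\hat x_k=g_0+Bx_i+O(\omega v).
\end{align}
Here $g_0$ collects the terms with $k\notin\mathcal A$ and is the same constant on $G$ and $G'$. Since $i\in\mathcal A$ and $j\notin\mathcal A$,
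\begin{align*}
B=\sum_{k\in\mathcal A}(L_{ik}-L_{jk})
=\sum_{k\notin\mathcal A}a_{ik}+\sum_{k\in\mathcal A}a_{jk}\ge2a_{ij}.
\end{align*}
At the endpoints of $G$ and $G'$ we have $|g|\le2\kappa s$ by (\ref{track}). So the mean of $\dot g$ on either interval has modulus at most $4\kappa s/\ell=4\kappa v\ell\le4\kappa\omega v$. On the other hand, the means of $x_i$ on $G$ and $G'$ differ by at least $K\omega v/2$. Subtracting the two means of (\ref{gdot}) gives $a_{ij}K\omega v\le C_2\omega v$, with $C_2$ independent of $K$. This is false for large $K$. \hfill$\blacksquare$

We can now state the first main result.

\begin{theorem}\label{thm:upper}
Consider (\ref{system})--(\ref{law}) with admissible parameters on a connected undirected graph. Then (\ref{exponent}) holds for every $\gamma>1/2$, that is, $\gamma^*\le1/2$. Consequently, uniformly on bounded sets of initial states, the number of events in $(0,T]$ is at most $e^{\bar\beta T/4+o(T)}$, where $\bar\beta=\max_i(\beta_i+\xi_i/\theta_i)$.
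\end{theorem}
{\bf Proof}: (i) Let $I=[t',t'+h)$ be an interval on which all speeds are at most $M$, and let $N_I(s)$ count the events in $I$ with size greater than $s$. Call $\gamma$ \emph{valid} if
\begin{align}\label{window}
N_I(s)\le C(M/s)^\gamma,\qquad0<s\le M,
\end{align}
with $C$ independent of the solution, $I$ and $M$. The exponent $1$ is valid, since $N_I(s)\le n(1+Mh/s)$.

Suppose that $\gamma\in(1/2,1]$ is valid. We count the events in $I$ with size in $(s,2s]$, according to the speed $|u_i(t)|$ of the triggering agent just after the event. Put $Z=M/s$ and $v_m=2^m\sqrt{Ms}$, for those $m\ge0$ with $v_m\le M$. Cutting $I$ at all events of size greater than $\nu v_m$ divides it into at most $C(M/v_m)^\gamma$ intervals, all $v_m$-quiet.

If $|u_i|\le v_0$ somewhere in a $v_0$-quiet interval $P$, then by Lemma~\ref{lem:speed} agent $i$ has at most $1+3v_0|P|/s$ events of size greater than $s$ in $P$. So the events with speed at most $v_0$ number at most
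\begin{align*}
C(M/v_0)^\gamma+Cv_0/s\le CZ^{1/2}.
\end{align*}
By Lemma~\ref{lem:burst} and $M/v_m\le Z^{1/2}$, the events with speed in $(v_m,2v_m]$ number at most
\begin{align*}
&C(M/v_m)^\gamma(v_m/s)^{1/2}\ln^n(2Z)\\
&\quad=CZ^{1/2}(M/v_m)^{\gamma-1/2}\ln^n(2Z)\\
&\quad\le CZ^{\gamma/2+1/4}\ln^n(2Z).
\end{align*}
There are $O(\ln(2Z))$ values of $m$. Now sum over the size ranges $(s,2s],(2s,4s],\dots$, and use $N_I(M)\le2n$. This shows that every exponent greater than $\gamma/2+1/4$ is valid. The iterates of $\gamma\mapsto\gamma/2+1/4$ tend to $1/2$, so every $\gamma>1/2$ is valid.

(ii) On $[mh,(m+1)h)$, all speeds and sizes are at most $M_m=C\sqrt{W(0)}e^{-k_Wmh/2}$ by (\ref{decay}). Summing (\ref{window}) over the $m$ with $M_m\ge s$ gives (\ref{exponent}).

Finally, an event of agent $i$ at a time $t\le T$ has size at least $\sqrt{\eta_i(t)/(\theta_id_i)}>ce^{-\bar\beta T/2}$, by (\ref{etalow}). Taking this value of $s$ in (\ref{exponent}) proves the last claim. \hfill$\blacksquare$

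\begin{remark}
The argument that excludes Zeno behavior in \cite{yi17} gives $e^{\bar\beta T/2+o(T)}$ events. Note also that the proof of (\ref{window}) uses the triggering law only through (\ref{track}). It therefore covers every Zeno-free rule that triggers only when $\phi_i\ge0$, including rules with constant or time-dependent offsets.
\end{remark}

\subsection{Discontinuous Approach}

The second law of \cite{yi17} is (\ref{law}) with $q_i$ replaced by $\hat q_i=\frac12\sum_ja_{ij}(\hat x_j-\hat x_i)^2$. We write $\chi_i$ for its internal variable. By \cite[Theorem 2 and its proof]{yi17}, $\chi_i>0$ and $V+\sum_i\chi_i$ decays exponentially at a rate independent of $x(0)$. The next lemma is included only as a benchmark. Its proof is the comparison argument of \cite[Theorem 2]{liu}; see also \cite{girard}.

\begin{lemma}\label{lem:broadcast}
For admissible parameters with $\xi_i>0$, the inter-event times of agent $i$ in the discontinuous approach are at least
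\begin{align*}
\int_0^{1/\theta_i}\frac{dy}{4d_i^2/(\xi_i\sigma_i)+\beta_iy+\xi_iy^2}.
\end{align*}
\end{lemma}
{\bf Proof}: Between two events, $y=d_ie_i^2/\chi_i$ must rise from $0$ to at least $1/\theta_i$. The Cauchy--Schwarz inequality gives $u_i^2\le2d_i\hat q_i$. With $z=e_iu_i/\chi_i$, we get
\begin{align*}
\dot y&\le-2d_iz-\frac{\xi_i\sigma_i}{4}z^2+\beta_iy+\xi_iy^2\\
&\le\frac{4d_i^2}{\xi_i\sigma_i}+\beta_iy+\xi_iy^2,
\end{align*}
and integration gives the claim. \hfill$\blacksquare$

Thus, if all $\xi_i>0$, the discontinuous approach has $O(T)$ events in $(0,T]$. From bounded initial states it reaches $\|x-\bar x{\bf 1}_n\|<\varepsilon$ after $O(\ln(1/\varepsilon))$ events.

\section{EXAMPLES}\label{sec:examples}

In this section we return to (\ref{law}) and prove the lower bounds. All agents have the same admissible parameters $\sigma,\xi,\beta,\theta,\eta(0)$, which are otherwise arbitrary.

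\subsection{Common Ingredients}

The scaling $(x,\eta)\mapsto(\lambda x,\lambda^2\eta)$ preserves the event times and multiplies the sizes by $\lambda$. So we may work with a convenient common initial value $\eta_0$ of the internal variables, and rescale by $\lambda=\sqrt{\eta(0)/\eta_0}$ at the end.

Both graphs below have an automorphism that exchanges each agent $k$ with a partner $k'$. We take $x_{k'}(0)=-x_k(0)$. Then $x_{k'}=-x_k$ and $\hat x_{k'}=-\hat x_k$ for all time, and we only describe the unprimed agents.

An agent has no event while $\phi_i\le0$. To place an event at a prescribed time, define
\begin{align*}
\mathcal H\phi(t)=\theta\phi(t)+\xi\int_0^te^{-\beta(t-r)}\phi(r)\,dr.
\end{align*}
Solving for $\eta_i$ shows that the test in (\ref{law}) reads $\mathcal H\phi_i(t)\ge\eta_0e^{-\beta t}$.

\begin{lemma}\label{lem:fire}
If $\phi$ is continuous and increasing on $[0,t_1]$ and $\mathcal H\phi(t_1)=\eta_0e^{-\beta t_1}$, then $\mathcal H\phi(t)<\eta_0e^{-\beta t}$ for $t<t_1$.
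\end{lemma}
{\bf Proof}: The function $e^{\beta t}\mathcal H\phi(t)$ is nonpositive while $\phi\le0$, and strictly increasing once $\phi>0$. \hfill$\blacksquare$

To keep an agent silent, we join it to two \emph{clocks} $b$ and $b'$. Their broadcasts cancel in its input, while their states enlarge its threshold. The next lemma shows that a weakly coupled clock decays slowly. Put
\begin{align*}
\Lambda=4\theta+2/\beta,\qquad c_0=1+\sqrt{1/2+\Lambda/\theta}.
\end{align*}

\begin{lemma}\label{lem:clock}
Let $\mu=c_0d_b\le\beta/4$ and $\eta_b(t_1)\le\Lambda d_bx_b^2(t_1)$. Suppose that on $[t_1,t_2]$
\begin{align*}
\dot x_b=-d_b\hat x_b,\qquad q_b=\frac{d_b}{2}(x_b^2+f^2),
\end{align*}
where $f$ is continuous and $|f(t)|<|x_b(t_1)|e^{-\mu(t-t_1)}$. Then $|x_b(t)|\ge|x_b(t_1)|e^{-\mu(t-t_1)}$ on $[t_1,t_2]$.
\end{lemma}
{\bf Proof}: Put $\rho=\eta_b/(d_bx_b^2)$. Let $[t_1,t']$ be the largest interval on which both the conclusion and $\rho\le\Lambda$ hold, and suppose $t'<t_2$. Near $t'$ we have $|f|<|x_b|$, so $q_b\le d_bx_b^2$ and $e_b^2\le(1/2+\rho/\theta)x_b^2$. With $m(\rho)=d_b(1+\sqrt{1/2+\rho/\theta})$, this gives
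\begin{align*}
|\dot x_b|\le m(\rho)|x_b|,\qquad\dot\rho\le(2m(\rho)-\beta)\rho+1/2.
\end{align*}
Since $m(\Lambda)=\mu\le\beta/4$ and $\Lambda\ge2/\beta$, the last expression is negative near $\rho=\Lambda$. Hence $\rho\le\Lambda$ and $|\dot x_b|\le\mu|x_b|$ persist beyond $t'$, a contradiction. \hfill$\blacksquare$

\subsection{Undirected Graphs}

When $\xi>0$, any disagreement with a neighbor recharges the internal variable. We therefore let an agent rest for a long time at exactly the same point as its two neighbors, whose broadcast values are outdated in opposite directions. Once its internal variable has decayed, we set all three in motion with the same velocity.

For $w\in(0,1]$, the graph $\mathcal G_w$ is built as follows.
\begin{itemize}
\item Take agents $1,\dots,6$, the edges $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\{2,4\}$ of weight $1$, and the edges $\{2,5\}$, $\{3,6\}$ of weight $w$.
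\item Join each $k\in\{2,4,5,6\}$ to two new \emph{markers} $k^+$ and $k^-$, with weight $1$ for $k=2,4$ and weight $w$ for $k=5,6$.
\item Join agent $3$ and each of the eight markers to its own new \emph{driver}, with weight $1$. Let $\mathcal F$ consist of agent $3$, the markers and the drivers, so that $|\mathcal F|=18$.
\item Add a primed copy of these 23 agents. Join each of two clocks $b,b'$ to every agent in $\mathcal F\cup\mathcal F'$, with weight $w$.
\end{itemize}
The graph is connected and has 48 agents. Agents $5$ and $6$ will stop the neighbors of agent $1$, and agents $2$ and $4$ will release them. The markers time these events, and the drivers set velocities.

\begin{theorem}\label{thm:lower}
Fix admissible common parameters and $\delta\in(0,1/2]$, and let
\begin{align}\label{wcond}
0<w\le\min\Big\{1,\ \frac{2\delta^2}{(1-\delta)^2},\ \frac{\delta\beta}{144c_0}\Big\}.
\end{align}
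Consider (\ref{system})--(\ref{law}) on $\mathcal G_w$. There is $c>0$ such that, for every sufficiently large $T$, some initial state with $\|x(0)\|\le1$ has the following properties.
\begin{itemize}
\item[(a)] Agent $1$ has at least $ce^{(1-\delta)\beta T/4}$ events in $[T,T+1]$, each of size greater than $ce^{-\beta T/2}$.
\item[(b)] From time $0$ until the last of these events, $\|x-\bar x{\bf 1}_n\|\ge e^{-\delta\beta T/2}$.
\end{itemize}
In particular, $\gamma^*\ge(1-\delta)/2$.
\end{theorem}
{\bf Proof}: All limits are taken as $T\to\infty$.

(i) \emph{The planned motion.} Put
\begin{align*}
&t_0=\delta T,\qquad J=1/(wt_0),\qquad S=6+w,\\
&\alpha(t)=1-t/t_0,\qquad\zeta(t)=1-t/(T+1).
\end{align*}
The planned events are those of agents $5,6$ at $t_0$, those of agents $2,4$ at $T$, any events of agent $1$ after $T$, and any events of the clocks. The clocks contribute $-2w\hat x_k$ to the input of $k\in\mathcal F$, whenever they broadcast. The planned motion on $[0,T]$ is
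\begin{align*}
&x_1=0,\qquad x_2=-x_3=\max\{\alpha,0\},\\
&x_4=S(1-t/T),\\
&x_5=-x_6=\begin{cases}-J\alpha,&t\le t_0,\\(3-J)\alpha,&t\ge t_0,\end{cases}\\
&x_{k^\pm}=(m_k\pm A_k)\zeta,\qquad k=2,4,\\
&x_{5^\pm}=-x_{6^\pm}=(m_5\pm A_5)\alpha,\qquad t\le t_0.
\end{align*}
Here $A_5=\sqrt{56/\sigma}$, the numbers $A_2,A_4$ are chosen in (iii), and
\begin{align*}
m_2=0,\quad m_4=\frac{3S-1-S/T}{2},\quad m_5=\frac{J^2-3J-1}{2}.
\end{align*}
These formulas define the initial states of the listed agents. Substituting them in (\ref{system}) gives $u_1(0)=0$ and
\begin{align*}
u_2(0)&=S-6-w-wJ+2m_2=-1/t_0,\\
u_4(0)&=1-3S+2m_4=-S/T,\\
u_5(0)&=-u_6(0)=w(1+3J+2m_5)=J/t_0,
\end{align*}
as planned. We give agent $3$ and each marker its planned initial velocity by choosing the initial state of its driver.

At $t_0$, the value $\hat x_5$ jumps by $J$. This adds $wJ=1/t_0$ to $u_2$ and to $u_{5^\pm}$, and adds $-3/t_0$ to $u_5$. The event of agent $6$ has the opposite effect on $3$, $6^\pm$ and $6$. So the planned events produce the planned motion.

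We now show that the planned events occur and that no others do. Each estimate below is valid up to a supposed first unplanned event, and together they exclude such an event. Agent $1$ has none on $[0,T]$, since $e_1=0$ there.

(ii) \emph{Agents $5$ and $6$.} By symmetry $\phi_5=\phi_6$ on $[0,T]$. On $[0,t_0]$,
\begin{align*}
\phi_5&=wJ^2\big[3(t/t_0)^2-Qw^2(t_0-t)^2\big],\\
Q&=\frac\sigma4\big[(1+J)^2+2(m_5+J)^2+2A_5^2\big].
\end{align*}
This function is increasing, and $Q\to Q_\infty<29$. Since $w\le\beta/5$ by (\ref{wcond}),
\begin{align*}
\frac{\mathcal H\phi_5(t_0)}{wJ^2}\to3\theta+\xi\Big(\frac3\beta-\frac{2Q_\infty w^2}{\beta^3}\Big)\ge3\theta.
\end{align*}
We choose
\begin{align}\label{eta0}
\eta_0=e^{\beta t_0}\mathcal H\phi_5(t_0)=\Theta(T^{-2}e^{\delta\beta T}).
\end{align}
By Lemma~\ref{lem:fire}, the first events of agents $5$ and $6$ occur at $t_0$.

On $[t_0,T]$ we have $|e_5|\le3|\alpha|$. Both markers of agent $5$ received the same change of velocity, so still $x_{5^+}-x_{5^-}=2A_5\alpha$. Hence $q_5\ge wA_5^2\alpha^2$ and
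\begin{align}\label{five}
\phi_5\le27w\alpha^2-28w\alpha^2=-w\alpha^2.
\end{align}
So these agents have no further event up to $T$.

(iii) \emph{Agents $2$ and $4$.} For $k=2,4$, the planned motion gives
\begin{align*}
\phi_k(t)=\psi_k(t)-K_k(T+1-t)^2,\quad K_k=\frac{\sigma A_k^2}{2(T+1)^2},
\end{align*}
where $\psi_k$ does not depend on $A_2,A_4$. It is a quadratic form in $e_k$, $x_1,\dots,x_5$ and $m_k\zeta$. These are $O(1)$ with derivatives $O(1/T)$ on $[0,T]$, so the same is true of $\psi_k$. Moreover, $\psi_4(T)\to3S^2$, and by (\ref{wcond})
\begin{align*}
\psi_2(T)\to5+w-\frac{9\sigma w(1-\delta)^2}{4\delta^2}>0.
\end{align*}
Thus $\mathcal H\psi_k(T)=(\theta+\xi/\beta)\psi_k(T)+o(1)$ has a positive limit, while $\eta_0e^{-\beta T}\to0$. We choose $A_k>0$ so that
\begin{align*}
K_k=\frac{\mathcal H\psi_k(T)-\eta_0e^{-\beta T}}{\theta+\xi\int_0^Te^{-\beta r}(1+r)^2\,dr}.
\end{align*}
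Then $K_k$ has a positive limit, $A_k=O(T)$, and $\mathcal H\phi_k(T)=\eta_0e^{-\beta T}$. Also $\dot\phi_k\ge2K_k-O(1/T)>0$ on $[0,T]$. By Lemma~\ref{lem:fire}, the first events of agents $2$ and $4$ occur at $T$.

(iv) \emph{The agents in $\mathcal F$.} Apart from the clocks, all initial and broadcast values are $O(T)$. So the states and errors of the agents in $\mathcal F$ are $O(T^2)$ on $[0,T]$, and also on the short interval after $T$ treated in (v). We have $d_b=36w$, $\dot x_b=-d_b\hat x_b$ and
\begin{align*}
q_b=\frac{d_b}{2}(x_b^2+f^2),\qquad f^2=\frac1{18}\sum_{k\in\mathcal F}x_k^2=O(T^4).
\end{align*}
By (\ref{wcond}), $\mu=c_0d_b\le\delta\beta/4$. We choose
\begin{align*}
x_b(0)=R=T^3e^{\mu(T+1)},
\end{align*}
so that $R^2=o(\eta_0)$ by (\ref{eta0}). On $[0,2/d_b]$ all $\phi_k$ are $O(R^2)$ and all $\eta_k$ are at least $c\eta_0$. Hence no event occurs there.

Until the first event $t_1$ of the clock, $x_b=R(1-d_bt)$. Thus $|x_b|\ge R$ and $|e_b|\le2|x_b|$ between $2/d_b$ and $t_1$. If $t_1$ lies in the interval under consideration, then
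\begin{align*}
\eta_b(t_1)=\theta\phi_b(t_1^-)\le4\theta d_bx_b^2(t_1),
\end{align*}
and Lemma~\ref{lem:clock} applies from $t_1$ on. In either case $|x_b|\ge T^3$ after time $2/d_b$. For $k\in\mathcal F$ we have $q_k\ge wx_b^2$, so $\phi_k\le O(T^4)-\sigma wT^6/2<0$. These agents remain silent.

(v) \emph{The burst.} On $[0,T]$ we have $\phi_1=-\sigma x_2^2/2$, which vanishes after $t_0$. Put $\tau=\eta_1(T)^{1/4}$. Then
\begin{align}\label{tau}
\eta_0e^{-\beta T}\le\tau^4\le\Big(\eta_0+\frac{e^{\beta t_0}}{\beta}\Big)e^{-\beta T}\le Ce^{-(1-\delta)\beta T}.
\end{align}
Just after the events at $T$, we have $\phi_k\le-K_k$ for $k=2,4$, and $\phi_k\le-w$ for $k=5,6$ by (\ref{five}). These four agents have errors $O(1)$, and they and their neighbors have states and velocities $O(1)$. Since $\tau\to0$, they remain silent on $(T,T+\tau]$.

At time $T$ we have $x_1=x_2=x_3=0$. The value $\hat x_2$ jumps by $-1$ and $\hat x_4$ jumps by $-S$. Since $d_2-S=-1$, on $[T,T+\tau]$
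\begin{align*}
\dot x_1=-1-2\hat x_1,\qquad\dot x_2=\dot x_3=-1+\hat x_1.
\end{align*}
For $\tau\le1/4$ it follows that $-(t-T)\le\hat x_1\le0$ and $-1\le\dot x_1\le-1/2$. Hence
\begin{align*}
|x_2-x_1|=|x_3-x_1|\le\tfrac32(t-T)^2\le\tfrac32\tau^2.
\end{align*}
Thus $q_1\le\frac94\tau^4$ and $\dot\eta_1\le\frac98\tau^4$, so $\eta_1\le2\tau^4$. The inequality $\theta\phi_1\le\eta_1$ now gives
\begin{align*}
|e_1|\le\tau^2\sqrt{1+1/\theta}.
\end{align*}
Agent $1$ travels a distance of at least $\tau/2$, so it has at least $c/\tau$ events in $[T,T+\tau]$. By (\ref{etalow}), each has size greater than $c\tau^2$.

(vi) \emph{Rescaling.} By (\ref{eta0}), $\lambda=\Theta(Te^{-\delta\beta T/2})$. The rescaled initial state has norm $O(\lambda R)=o(1)$. By (\ref{tau}),
\begin{align*}
1/\tau\ge ce^{(1-\delta)\beta T/4},\qquad\lambda\tau^2\ge\sqrt{\eta(0)}\,e^{-\beta T/2}.
\end{align*}
This proves (a). Before rescaling, $|x_4|\ge1$ on $[0,3T/4]$ and $|x_5|\ge1$ on $[3T/4,T+\tau]$. Since $\bar x=0$, this proves (b). Finally, $W(0)$ stays bounded, and (a) gives $N(s)\ge cs^{-(1-\delta)/2}$ for arbitrarily small $s$. \hfill$\blacksquare$

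\begin{remark}
By (a), neither a minimum inter-event time nor a bound on the number of events per unit time holds uniformly on the unit ball. Put $\varepsilon=e^{-\delta\beta T/2}$ in (b). Then at least
\begin{align*}
c\,\varepsilon^{-(1-\delta)/(2\delta)}
\end{align*}
events can occur before the disagreement first falls below $\varepsilon$, and this power is arbitrarily large for small $\delta$. If $\xi>0$, the discontinuous approach needs $O(\ln(1/\varepsilon))$ events on the same graph with the same parameters, by Lemma~\ref{lem:broadcast}.
\end{remark}

\begin{remark}
It is observed in \cite{yi17} that a large $\beta$ recovers the guaranteed decay rate of the static law. In that regime small weights are not needed. Condition (\ref{wcond}) holds with $w=1$ and $\delta=1/2$ once $\beta\ge288c_0$, which is true for all large $\beta$ when $\theta$ is fixed. The single unweighted graph $\mathcal G_1$ then admits $ce^{\beta T/8}$ events in $[T,T+1]$.
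\end{remark}

\subsection{Weight-Balanced Digraphs}

Lemma~\ref{lem:burst} relies on the fact that an active agent follows the agents it influences. On a digraph it may move in the opposite direction, and then a burst need not end.

For $a\in(0,1)$, let $\mathcal D_a$ have the agents $1,2,3,b$ and their primed partners. It contains the directed cycle
\begin{align*}
a_{12}=a_{21'}=a_{1'2'}=a_{2'1}=a.
\end{align*}
It also has the undirected edges $\{2,3\}$ and $\{2',3'\}$ of weight $1$, and undirected edges of weight $w=a/(2c_0)$ from each of $b,b'$ to each of $2,2'$. This graph is weight-balanced and strongly connected.

\begin{theorem}\label{thm:directed}
Fix admissible common parameters and $\delta\in(0,1/2]$. For all sufficiently small $a$, system (\ref{system})--(\ref{law}) on $\mathcal D_a$ has a solution with at least $ce^{(1-\delta)\beta T/2}$ events in $(T-1,T]$ for all large $T$, and with $N(s)\ge cs^{-(1-\delta)}$ for all small $s$. In particular, $\gamma^*\ge1-\delta$.
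\end{theorem}
{\bf Proof}: Let $a\le\delta\beta/2$. Take $x_1(0)=x_3(0)=1$, $x_2(0)=0$ and $x_b(0)=R$. As long as agent $2$ is silent,
\begin{align*}
\dot x_1&=-a\hat x_1,&\dot x_2&=-a\hat x_1+\hat x_3,\\
\dot x_3&=-\hat x_3,&\dot x_b&=-2w\hat x_b,
\end{align*}
and so $x_1-x_2=x_3$. We analyze these equations first, and then show that agent $2$ never has an event.

(i) Before any event of agents $1$ and $3$, for $t\le1$,
\begin{align*}
\phi_3=t^2-\frac\sigma4\big(1-(2-a)t\big)^2.
\end{align*}
This function is increasing on $[0,1]$ and lies between $t^2-1/4$ and $1$. Since
\begin{align*}
\int_0^1e^{\beta r}(r^2-\tfrac14)\,dr\ge e^{\beta/2}\int_0^1(r^2-\tfrac14)\,dr>0,
\end{align*}
we have $3\theta/4\le\mathcal H\phi_3(1)\le\theta+1$. We choose $\eta_0=e^\beta\mathcal H\phi_3(1)$.

On $[0,1]$ we have $\phi_1\le a^3$. So for small $a$, agent $1$ is silent there by (\ref{etalow}), and $\eta_1(1)\le\eta_0+1$. By Lemma~\ref{lem:fire}, agent $3$ has its first event at time $1$, when $x_3=0$. Afterwards $x_3=\hat x_3=0$, and therefore $x_2=x_1$ and $q_1=0$.

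(ii) For $t\ge1$, agent $1$ thus has an event exactly when $|e_1|$ reaches $r(t)=\sqrt{\eta_1(t)/(a\theta)}$. Now $\dot\eta_1\le-\beta\eta_1$, so $r$ is decreasing and
\begin{align}\label{rdecay}
r(t)\le Ca^{-1/2}e^{-\beta t/2},
\end{align}
with $C$ independent of $a$. From $\frac{d}{dt}(e^{at}x_1)=-ae^{at}e_1$ and $a\le\beta/4$, we get
\begin{align*}
|e^{at}x_1(t)-e^a(1-a)|\le C\sqrt a,
\end{align*}
again with $C$ independent of $a$. Fix $a$ so small that $\frac12e^{-at}\le x_1(t)\le2e^{-at}$ for $t\ge1$.

(iii) We now have $|e_2|=|x_2|\le2e^{-at}$ up to any first event of agent $2$. Choose $R>2$ with $\eta_0\le2\Lambda wR^2$ and $8d_2\le\sigma wR^2$. Lemma~\ref{lem:clock}, with $t_1=0$, $f=x_2$ and $\mu=a$, gives $|x_b|\ge Re^{-at}$. Since $q_2\ge wx_b^2$, it follows that $\phi_2\le0$. So agent $2$ has no event.

(iv) For large $t$, (\ref{rdecay}) gives $\hat x_1\ge\frac14e^{-at}$. Thus agent $1$ travels at least $ce^{-aT}$ in $(T-1,T]$. Its error there is at most $r(T-1)\le Cr(T)$, by (\ref{etalow}). So for large $T$ it has at least
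\begin{align*}
ce^{-aT}/r(T)\ge ce^{(1-\delta)\beta T/2}
\end{align*}
events in this interval, each of size at least $r(T)$. By (\ref{rdecay}) we also have $e^{-aT}\ge cr(T)^\delta$. Taking $s=r(T)/2$ gives the bound on $N(s)$. \hfill$\blacksquare$

The three theorems and the bound $\gamma^*\le1$ solve the problem posed in Section~\ref{sec:pre}.

\begin{corollary}
For every admissible choice of common parameters in (\ref{law}), the supremum of $\gamma^*$ is $1/2$ over connected weighted undirected graphs, and $1$ over strongly connected weight-balanced digraphs.
\end{corollary}

\section{CONCLUSION}\label{sec:conclusion}

We determined the worst-case event exponent of the dynamic triggering law of \cite{yi17} that uses current neighbor states. For all admissible common parameters it is $1/2$ on undirected graphs and $1$ on weight-balanced digraphs. The two laws of \cite{yi17} share the same convergence and Zeno-freeness guarantees, but for $\xi>0$ their worst-case event counts can differ exponentially.

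Two questions remain. First, in terms of time, we place the worst-case exponential growth rate over undirected graphs between $\beta/4$ and $(\beta+\xi/\theta)/4$. These values agree only for $\xi=0$, although the exponent in terms of event size is exact for all $\xi$. Second, our initial states are specially tuned, and in the undirected case they depend on $T$. We have not determined the growth from typical initial states, or whether a single trajectory on an undirected graph can have exponential growth.

\begin{thebibliography}{99}

\bibitem{olfati}
R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.

\bibitem{tabuada}
P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, 2007.

\bibitem{dimarogonas}
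D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, ``Distributed event-triggered control for multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~5, 2012.

\bibitem{seyboth}
G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, ``Event-based broadcasting for multi-agent average consensus,'' \emph{Automatica}, vol.~49, no.~1, 2013.

\bibitem{survey}
C. Nowzari, E. Garcia, and J. Cort\'es, ``Event-triggered communication and control of networked systems for multi-agent consensus,'' \emph{Automatica}, vol.~105, 2019.

\bibitem{sun}
Z. Sun, N. Huang, B. D. O. Anderson, and Z. Duan, ``Comments on `Distributed event-triggered control of multi-agent systems with combinational measurements','' \emph{Automatica}, vol.~92, pp.~264--265, 2018.

\bibitem{girard}
A. Girard, ``Dynamic triggering mechanisms for event-triggered control,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~7, 2015.

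\bibitem{yi17}
X. Yi, K. Liu, D. V. Dimarogonas, and K. H. Johansson, ``Distributed dynamic event-triggered control for multi-agent systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2017, arXiv:1704.05434.

\bibitem{yi19}
X. Yi, K. Liu, D. V. Dimarogonas, and K. H. Johansson, ``Dynamic event-triggered and self-triggered control for multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~8, 2019.

\bibitem{borgers}
D. P. Borgers and W. P. M. H. Heemels, ``Event-separation properties of event-triggered control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, no.~10, 2014.

\bibitem{berneburg}
J. Berneburg and C. Nowzari, ``Robust dynamic event-triggered coordination with a designable minimum interevent time,'' \emph{IEEE Trans. Autom. Control}, vol.~66, pp.~3417--3428, 2021.

\bibitem{zhan}
S. Zhan, X. Li, X. Yin, and S. Li, ``Enhancing event-separation properties for event-triggered consensus with disturbances,'' in \emph{Proc. IEEE Int. Conf. Control and Automation}, 2025.

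\bibitem{liu}
Y. Liu, X. Li, and S. Li, ``Distributed observers with dynamic event-triggered communication,'' arXiv:2604.10596, 2026.

\end{thebibliography}

\end{document}
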